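# Szegő Limit Theorems for the Periodogram of Sign-Symmetric non-Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L_T(g)$ be the cumulant generating function of $T\int gI_T$, where $I_T$ is the periodogram. For Gaussian series its asymptotics come from the theory of Toeplitz determinants. We develop a counterpart for series obtained by a bounded linear filter from a stationary, sign-symmetric, sub-Gaussian sequence with exponentially decaying centred moments. The weight $g$ is any measurable function of small supremum norm. We show that $L_T(g)/T$ converges to a holomorphic functional $p(g)$.

If the transfer function belongs to $H^{1/2}$, we also describe the remainder $L_T(g)-Tp(g)$. It converges when $g\in H^{1/2}$. Otherwise it equals the Gaussian remainder computed from an effective spectral density, up to an error that is small compared with the squared truncated $H^{1/2}$-norm of $g$. When, in addition, the transfer function is continuous and $g$ has bounded variation, this yields a Fisher–Hartwig exponent, and hence the power of $T$ in large deviation probabilities at fixed levels near the mean. Symmetry cannot be omitted: for every asymmetric centred sub-Gaussian i.i.d. sequence, $L_T(g)/T$ fails to converge for some arbitrarily small weights.

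*Mathematics Subject Classification.* Primary 62M15; Secondary 60F10, 47B35.
*Key words and phrases.* Periodogram, cumulants of quadratic forms, Szegő theorem, Fisher–Hartwig exponent, large deviations.
*Short title.* Non-Gaussian Szegő theorems.

## 1. Introduction

Kernel estimates of a spectral density, empirical wavelet coefficients and the empirical spectral distribution function all have the form $\int gI_T$. Their tail probabilities are governed by
$$L_T(g)=\log E\exp\Big\{T\int_{-\pi}^{\pi}g(\omega)I_T(\omega)\,d\omega\Big\}. \tag{1.1}$$
For a Gaussian series with spectral density $f$, the expectation is a power of a determinant, and Szegő's first theorem gives $L_T(g)/T\to-(4\pi)^{-1}\int\log(1-4\pi fg)$. For regular weights the next term is a constant, by the strong Szegő theorem. For weights with jumps it is a multiple of $\log T$, as predicted by Fisher and Hartwig (1968). Deift, Its and Krasovsky (2013) survey this theory. For its use in large deviations see Bryc and Dembo (1997), Bercu, Gamboa and Rouault (1997) and Bercu, Gamboa and Lavielle (2000).

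Without Gaussianity there is no determinant, and one usually works with individual cumulants. Extending work of Rudzkis (1978), Neumann (1996, Lemma 3.1) split the $n$-th cumulant of a quadratic form into a Gaussian part and a remainder. He deduced that empirical wavelet coefficients have Gaussian tails in a zone of moderate deviations. His bound on the remainder grows at least like $(2n)!$, so it cannot be summed to give (1.1). It also involves the absolute row sums of the matrix, which are unbounded once $g$ has a jump. This leaves open how much of the Gaussian theory survives for deviations of fixed size.

We answer this question for sign-symmetric, weakly dependent sub-Gaussian series and weights of small supremum norm. Put $N_T(g)^2=\sum_k\min(|k|,T)|\hat g(k)|^2$. Under assumptions (A1)–(A4) below:

1. $L_T(g)/T$ tends to a holomorphic functional $p(g)$. No regularity of $g$ is needed.
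2. If $N_T(g)$ is bounded, then $L_T(g)-Tp(g)$ converges.
3. If $N_T(g)$ is unbounded, then
$$L_T(g)-Tp(g)=-\tfrac12\Delta_T(1-4\pi\varphi_g\,g)+o(N_T(g)^2). \tag{1.2}$$

Here $\Delta_T$ is the remainder in the classical Szegő theorem, and $\varphi_g$ is an effective spectral density determined by the derivative of $p$ at $g$. Thus the leading term depends on the higher cumulants of the series, whereas a divergent second term keeps its Gaussian form. We also show that the first statement fails for every asymmetric centred sub-Gaussian i.i.d. sequence.

We are not aware of earlier non-Gaussian results of this kind for general bounded weights. Djellout, Guillin and Wu (2006) proved moderate deviation principles for linear processes. For bounded i.i.d. data and continuous real weights, existence of the first limit follows from Donsker and Varadhan (1983) by uniform approximation. In statistical mechanics, (1.1) is the logarithm of a partition function whose interaction need not be absolutely summable. Particular interactions of this kind have been treated by renormalization (Gawędzki and Kupiainen, 1983). Spectral conditions on real interaction matrices give functional inequalities (Bauerschmidt and Bodineau, 2019; Eldan, Koehler and Zeitouni, 2022). Montanari and Ren (2026) obtain limits of free energies under a spectral condition together with bounded absolute row sums.

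Several ideas in the proofs come from elsewhere. We represent the series as a complex mixture of Gaussian vectors, in the spirit of Brydges, Fröhlich and Spencer (1982). Zeros are excluded by combining the polymer recursion of Gruber and Kunz (1971) with a preservation argument related to Lieb and Sokal (1981) and Marcus, Spielman and Srivastava (2015). The effective spectral density comes from Dyson's resummation of diagrams, which we estimate by the method of Mingo and Speicher (2012).

Section 2 fixes notation and assumptions. Section 3 treats general quadratic forms. The limit theorems are stated in Section 4 and applied to large deviations in Section 5. Section 6 lists what remains open, and Section 7 contains the proofs.

## 2. Basic tools

Let $\Pi=[-\pi,\pi]$, with endpoints identified, and
$$I_T(\omega)=\frac1{2\pi T}\Big|\sum_{t=1}^TX_te^{it\omega}\Big|^2 .$$
Since $I_T$ is even, we consider only even weights. They may be complex. Our model is the following.

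**(A1)** $X_t=\sum_jb_j\xi_{t-j}$, where $\{\xi_t\}_{t\in\mathbb Z}$ is real and strictly stationary, the $b_j$ are real, and $b(\omega)=\sum_jb_je^{ij\omega}$ is bounded. We normalize so that $\|b\|_\infty\le1$.

We measure dependence by the centred moments, or Boolean cumulants, of Saulis and Statulevičius (1991, Chapter 4). Let $\nu$ be a multi-index with support $t_1<\dots<t_k$. Define
$$\beta(\nu)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}\prod_{J\in\mathcal P}E\prod_{t\in J}\xi_t^{\nu_t},$$
where $\mathcal P$ runs over the partitions of the support into groups of consecutive elements. Inclusion–exclusion gives
$$E\xi^\nu=\sum_{\mathcal P}\prod_{J\in\mathcal P}\beta(\nu|_J). \tag{2.1}$$

**(A2)** All moments of $\xi_0$ exist, and for some $K<\infty$ and $0<\rho<1$,
$$|\beta(\nu)|\le K^{|\nu|}\sqrt{\nu!}\,\rho^{t_k-t_1}\quad\text{for all }\nu\ne0 .$$

**(A3)** The sequences $\{\xi_t\}$ and $\{-\xi_t\}$ have the same law.

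Then $X$ has mean zero and a bounded spectral density $f$. Note that (A3) concerns only a simultaneous change of all signs.

**Remark 2.1.** Condition (A2) holds in the following cases.

(i) The $\xi_t$ are sub-Gaussian and $m$-dependent, for instance i.i.d. Indeed, $\beta(\nu)=0$ if some gap exceeds $m$. Otherwise Hölder's inequality gives $|\beta(\nu)|\le2^{k-1}\prod_t\|\xi_t^{\nu_t}\|_{L^{m+1}}$.

(ii) The $\xi_t$ form a hidden Markov model over a stationary, uniformly ergodic chain $Y$, and $h_j(y)=E(\xi_t^j\mid Y_t=y)$ satisfies $\|h_j\|_\infty\le C^j\sqrt{j!}$. If $\mathsf P$ is the transition operator and $\mathsf P^\infty$ its limit, then
$$\beta(\nu)=\mathsf P^\infty h_{\nu_{t_1}}(\mathsf P^{t_2-t_1}-\mathsf P^\infty)h_{\nu_{t_2}}\cdots(\mathsf P^{t_k-t_{k-1}}-\mathsf P^\infty)h_{\nu_{t_k}},$$
and the differences decay geometrically as operators on bounded functions. This covers finite-state switching volatility and bounded, uniformly ergodic nonlinear autoregressions.

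We write $\|A\|$, $\|A\|_2$ and $\|A\|_1$ for the operator, Hilbert–Schmidt and trace norms. A complex matrix is called symmetric if it equals its transpose $A'$. The constant $C$ may change from line to line.

For bounded $u$ let $\hat u(k)=(2\pi)^{-1}\int_\Pi u(\omega)e^{-ik\omega}d\omega$, and let $W(u)=(\hat u(s-t))$ act on $\ell^2(\mathbb Z)$. Let $P_T$ be the projection onto the coordinates $1,\dots,T$, and let $W_T(u)=P_TW(u)P_T$. Then $T\int gI_T=X'W_T(g)X$, and
$$N_T(u)^2=\|(I-P_T)W(u)P_T\|_2^2=\frac1{8\pi^2}\iint|u(\omega)-u(\omega')|^2\Big|\sum_{t=1}^Te^{it(\omega-\omega')}\Big|^2d\omega\,d\omega' . \tag{2.2}$$
Always $N_T(u)^2=o(T)$. By definition, $u\in H^{1/2}$ if $N_T(u)$ is bounded. From (2.2) and the identity $W_T(uv)-W_T(u)W_T(v)=P_TW(u)(I-P_T)W(v)P_T$ we get
$$\begin{aligned}N_T(uv)&\le\|u\|_\infty N_T(v)+\|v\|_\infty N_T(u),\\ \|W_T(uv)-W_T(u)W_T(v)\|_1&\le N_T(u)N_T(v).\end{aligned} \tag{2.3}$$
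For $\|u\|_\infty\le2/3$ define
$$\Delta_T(1-u)=\log\det W_T(1-u)-\frac T{2\pi}\int_\Pi\log(1-u)=\sum_{k\ge2}\frac1k\operatorname{tr}\big(W_T(u^k)-W_T(u)^k\big).$$
By (2.3) the $k$-th trace is at most $k^2\|u\|_\infty^{k-2}N_T(u)^2$ in modulus. This gives the familiar estimate (cf. Laptev and Safarov, 1996)
$$|\Delta_T(1-u)|\le CN_T(u)^2. \tag{2.4}$$

For the second order results we also assume

**(A4)** $b\in H^{1/2}$, that is, $\sum_j|j|b_j^2<\infty$.

## 3. Cumulant generating functions of quadratic forms

For a symmetric matrix $A$ with finitely many nonzero entries, put $Z(A)=E\exp(\xi'A\xi/2)$. Given a partition of $\mathbb Z$ into $M$ intervals, the *cut sequence* $\xi^*$ has independent pieces on these intervals, each distributed as the corresponding piece of $\xi$. A star marks quantities defined from $\xi^*$.

**Proposition 3.1.** *Let $\xi$ be stationary and satisfy (A2) and (A3). There are $c_0>0$ and $C$, depending only on $K$ and $\rho$, with the following properties. For $\|A\|<c_0$ the expectation $Z(A)$ exists and is nonzero. Its holomorphic logarithm $\Psi$, with $\Psi(0)=0$, satisfies*

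(i) $|d\Psi(A)[D]|\le C\|D\|_1$,

(ii) $|d^2\Psi(A)[D_1,D_2]|\le C\|D_1\|_2\|D_2\|_2$ *if* $\|A\|\le c_0/2$.

*The same holds for every cut sequence. Moreover,*

(iii) $|\Psi(A)-\Psi^*(A)|\le M$,

(iv) *if $\|A\|\le c_0/2$ and $A^{(1)},\dots,A^{(M)}$ are the diagonal blocks of $A$, then*
$$\Big|\Psi(A)-\sum_i\Psi(A^{(i)})\Big|\le M+C\Big\|A-\sum_iA^{(i)}\Big\|_2^2 .$$

**Remark 3.1.** Part (ii) and Cauchy's inequality give $|\mathrm{cum}_n(\xi'A\xi)|\le C^nn!\,\|A\|_2^2\|A\|^{n-2}$ for $n\ge2$. Under our stronger assumptions, the whole cumulant therefore obeys a bound of the type that Neumann (1996) has for its Gaussian part.

Define the tilted covariance operator by
$$\Gamma(A)_{st}=E\big[\xi_s\xi_t\exp(\xi'A\xi/2)\big]/Z(A),$$
so that $d\Psi(A)[D]=\frac12\operatorname{tr}(\Gamma(A)D)$. By (i), $\|\Gamma(A)\|\le C$. For small $\|A\|$ put
$$\Phi(A)=\Gamma(A)(I+A\Gamma(A))^{-1},\quad\text{so that}\quad\Gamma(A)=(I-\Phi(A)A)^{-1}\Phi(A). \tag{3.1}$$
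For Gaussian $\xi$, the operator $\Phi(A)$ is the covariance of $\xi$ and does not depend on $A$. Part (iii) of the next proposition says that, in general, $\Phi(A)$ hardly reacts to changes of $A$ far from the diagonal. This is the reason for (1.2).

**Proposition 3.2.** *Under the assumptions of Proposition 3.1 there is $c_1\in(0,c_0/4]$, depending only on $K$ and $\rho$, such that the following holds.*

(i) *The maps $\Gamma$, $\Gamma^*$ and $\Phi$ extend to all symmetric operators on $\ell^2(\mathbb Z)$ with $\|A\|\le c_1$. They take strongly convergent sequences to strongly convergent sequences, and $c_1\|\Phi(A)\|\le1/8$. If $M=2$, then $\Psi-\Psi^*$ also converges along strongly convergent sequences in this ball.*

(ii) *If $a$ is even and $\|a\|_\infty\le c_1$, then $\Phi(W(a))=W(\sigma)$ for a continuous even function $\sigma$.*

(iii) *For such an $a$ there are numbers $\varepsilon_m\to0$ with the following property. Let $A,D$ be symmetric matrices on a finite interval $V$, with $\|A\|\le c_1$ and $|A_{st}|\le|\hat a(s-t)|$. Then, with $\Phi$ restricted to $V\times V$,*
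$$\|d\Phi(A)[D]\|_2\le\varepsilon_m\|D\|_2+C\Big(\sum_{|s-t|<m}|D_{st}|^2\Big)^{1/2}\quad\text{for all }m\ge1 .$$

## 4. Szegő limit theorems

Let $\mathcal G$ be the set of even measurable weights with $\|g\|_\infty<c_1/4$.

**Theorem 4.1.** *Assume (A1)–(A3). On $\mathcal G$ the expectation in (1.1) exists and is nonzero. Let $L_T$ be its holomorphic logarithm with $L_T(0)=0$. There is a holomorphic functional $p$ on $\mathcal G$ such that*
$$|L_T(g)-Tp(g)|\le C\big(1+N_T(g)^2+N_T(b)^2\big)=o(T). \tag{4.1}$$
*For each $g\in\mathcal G$ there is a continuous even $\sigma_g$ such that $\varphi_g=|b|^2\sigma_g/(2\pi)$ satisfies $\|4\pi\varphi_gg\|_\infty\le1/8$, $\|\varphi_g-f\|_\infty\le C\|g\|_\infty$, and*
$$dp(g)[h]=\int_\Pi\frac{h\,\varphi_g}{1-4\pi\varphi_gg}\,d\omega\quad\text{for all bounded even }h. \tag{4.2}$$

For a Gaussian series, (4.2) holds with $f$ in place of $\varphi_g$. We therefore call $\varphi_g$ the effective spectral density.

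**Theorem 4.2.** *Assume (A1)–(A4). If $g\in\mathcal G\cap H^{1/2}$, then $L_T(g)-Tp(g)$ converges to a finite limit.*

**Theorem 4.3.** *Assume (A1)–(A4), and let $g\in\mathcal G$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $T$, such that*
$$\Big|L_T(g)-Tp(g)+\tfrac12\Delta_T(1-4\pi\varphi_gg)\Big|+N_T(\varphi_g)^2\le\varepsilon N_T(g)^2+C_\varepsilon .$$

**Remark 4.1.** Suppose also that $f$ is bounded away from zero. Let $g\notin H^{1/2}$ be real and so small that $\varphi_g$ is bounded away from zero. Then the error in (1.2) is of smaller order than the term retained.

To see this, put $u=1-4\pi\varphi_gg$. The function $\chi(x)=\log x+x^2/4$ is concave on $[7/8,9/8]$. Jensen's inequality gives $\operatorname{tr}\chi(W_T(u))\ge\operatorname{tr}W_T(\chi(u))$, that is, $\Delta_T(u)\ge N_T(u)^2/4$. Also $N_T(g)\le C(N_T(u)+N_T(\varphi_g))$ by (2.2). Hence $\Delta_T(u)\asymp N_T(g)^2$. In this setting the condition $g\in H^{1/2}$ in Theorem 4.2 is therefore necessary.

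**Corollary 4.1.** *Assume (A1)–(A4), with $b$ continuous. If $g\in\mathcal G$ has bounded variation, then*
$$L_T(g)=Tp(g)-\alpha(g)\log T+o(\log T),$$
*where, with the sum taken over the jumps of $g$,*
$$\alpha(g)=\frac1{8\pi^2}\sum_\omega\left(\log\frac{1-4\pi\varphi_g(\omega)g(\omega+)}{1-4\pi\varphi_g(\omega)g(\omega-)}\right)^2 .$$

Finally, we show that (A3) cannot be removed.

**Theorem 4.4.** *Let the $X_t$ be i.i.d., centred and sub-Gaussian, with a law that is not symmetric. For every $c>0$ there are $\theta\in(0,c)$ and a symmetric measurable set $J\subset\Pi$ such that $L_T(\theta1_J)/T$ is bounded but does not converge.*

Among centred sub-Gaussian i.i.d. sequences, the first Szegő theorem thus holds for all small bounded weights exactly when the law is symmetric. The obstruction is that a quadratic tilt gives a skewed sequence a nonzero mean, which makes $L_T$ sensitive to the behaviour of $g$ at frequency zero.

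## 5. Large deviations of spectral estimates

Let $g$ be real, even and bounded, of any size. For small $\theta$ write $q(\theta)=p(\theta g)$. Then $q'(0)=\int gf$, and $q''(0)$ is the limiting variance of $\sqrt T\int gI_T$.

**Theorem 5.1.** *Assume (A1)–(A3) and $q''(0)>0$. There is $\theta_0>0$ such that the following holds for each fixed $\theta\in(0,\theta_0)$, with $x=q'(\theta)$ and $R=\theta x-q(\theta)$.*

(i) $T^{-1}\log\Pr(\int gI_T\ge x)\to-R$.

(ii) *If (A4) holds and $g\in H^{1/2}$, then* $\Pr(\int gI_T\ge x)\asymp T^{-1/2}e^{-TR}$.

(iii) *If (A4) holds, $b$ is continuous and $g$ has bounded variation, then*
$$\Pr\Big(\int gI_T\ge x\Big)=T^{-1/2-\alpha(\theta g)+o(1)}e^{-TR}.$$

Part (ii) applies to a fixed coefficient in a smooth wavelet basis. Part (iii) applies to Haar coefficients and to the empirical spectral distribution function.

**Remark 5.1.** Take symmetric sub-Gaussian i.i.d. data with variance one and fourth cumulant $\kappa_4$. The linear term of $\Phi(A)$ is $\frac12\kappa_4\operatorname{diag}(A)$. Hence $2\pi\varphi_g=1+\kappa_4\hat g(0)+O(\|g\|_\infty^2)$, and for $0<\lambda<\pi$,
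$$\alpha(\theta1_{[-\lambda,\lambda]})=\frac{\theta^2}{\pi^2}+\frac{2\theta^3}{\pi^2}\Big(1+\frac{\kappa_4\lambda}\pi\Big)+O(\theta^4).$$
So the exponent cannot be computed from $f$ alone.

## 6. Concluding remarks

1) The limit theorems concern a fixed ball of weights and the untapered periodogram. We have not determined the largest admissible ball, and Theorem 5.1 covers only levels in an interval next to the mean.

2) We have no closed formula for the limit in Theorem 4.2. Corollary 4.1 identifies the Fisher–Hartwig exponent, but not a constant term.

3) The weight in Theorem 4.4 oscillates at frequency zero. For skewed series, we do not know whether Theorems 4.2 and 4.3 remain true for weights that are smooth near zero.

## 7. Proofs

### Proof of Proposition 3.1

All matrices are indexed by a finite interval $V$, and no constant will depend on $V$. Choose $\delta\in(0,1/4]$ with $\rho<(1-\delta)^3$. Then choose $\eta\in(0,\delta]$ with
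$$3\eta\sum_{\ell\ge1}\ell\rho^{\ell-1}(1-\delta)^{-3\ell}\le\delta .$$
Put $r=2K^2/\eta^2$ and $c_0=\delta/(2r)$.

*Step 1: a Gaussian mixture.* By (A3), $\beta(\nu)=0$ when $|\nu|$ is odd. If $|\nu|$ is even, pair the sites at which $\nu$ is odd, and write
$$z^\nu=\prod_s(z_s^2)^{k_s}\prod_{\text{pairs }\{s,t\}}z_sz_t,\qquad k_s=\lfloor\nu_s/2\rfloor .$$
Let $\tau$ be a symmetric matrix whose diagonal entries on the support of $\nu$, and whose entries at the pairs, run over circles of radius $r$. Its other entries are zero, so $\|\tau\|\le2r$. Cauchy's formula represents $z^\nu$ as the integral of $e^{z'\tau z/2}$ against a complex measure of total variation
$$r^{-|\nu|/2}\prod_s2^{k_s}k_s!\le(2/r)^{|\nu|/2}\sqrt{\nu!}.$$

For an interval $S$, multiply these measures by $\beta(\nu)/\nu!$ and sum over all $\nu$ whose support has the same endpoints as $S$. Call the result $\Lambda_S$. By (A2), its total variation satisfies $\|\Lambda_S\|\le\eta\rho^{|S|-1}(1-\eta)^{-|S|}$. Hence, for each $t$,
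$$\sum_{S\ni t}\|\Lambda_S\|(1-\delta)^{-2|S|}\le\delta/3. \tag{7.1}$$

Fix numbers $u_S\in[0,1]$. For $U\subset V$, let $\Lambda^U$ be the sum of the convolutions $(u_{S_1}\Lambda_{S_1})*\dots*(u_{S_j}\Lambda_{S_j})$ over all families of disjoint intervals contained in $U$. The empty family contributes the unit mass at zero. Since the intervals are disjoint, $\|\tau\|\le2r$ on the support of $\Lambda^U$.

If all $u_S=1$, then (2.1) shows that $\int e^{z'\tau z/2}\Lambda^V(d\tau)$ generates the moments of $\xi$. Setting $u_S=0$ for the intervals that cross a cut gives the moments of $\xi^*$ instead. Put
$$F(\tau)=\det(I-\tau A)^{-1/2}.$$
By the Gaussian moment formula, the term of degree $n$ in $A$ of $\int F\,d\Lambda^V$ is $E(\xi'A\xi/2)^n/n!$. The integral is holomorphic for $\|A\|<1/(2r)$. Taking $A=\theta I$, for which all terms are nonnegative, shows that $E\exp(\theta\sum_{t\in V}\xi_t^2/2)<\infty$ for $0<\theta<1/(2r)$. Dominated convergence now gives
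$$Z(A)=\int F\,d\Lambda^V ,$$
and likewise for $\xi^*$. We use this formula to define $Z$ for arbitrary $u_S$. Each $\Lambda_S$ has total mass zero, so $Z(0)=1$.

*Step 2: absence of zeros.* Let $\|A\|<c_0$. Let $\mathcal B$ be the ball of symmetric matrices with $\|\tau\|<4r$. There $\|\tau A\|\le1/2$. Let $\mathcal B_U$ consist of the members of $\mathcal B$ whose rows and columns in $U$ vanish. For $G$ holomorphic on $\mathcal B$, put
$$G_U(\tau)=\int G(\tau+\upsilon)\,\Lambda^U(d\upsilon),\qquad\tau\in\mathcal B_U .$$
For $t\in U$,
$$G_U(\tau)=G_{U\setminus t}(\tau)+\sum_{t\in S\subset U}u_S\int G_{U\setminus S}(\tau+\upsilon)\,\Lambda_S(d\upsilon). \tag{7.2}$$
We claim that, for *every* $G=hF$ with $h$ holomorphic and $\operatorname{Re}h>0$ on $\mathcal B$,
$$G_U\ne0\quad\text{and}\quad|G_U-G_{U\setminus t}|\le\delta|G_{U\setminus t}|\quad\text{on }\mathcal B_U,\ \text{for all }t\in U. \tag{7.3}$$

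Whenever (7.3) holds for a set $U$, it has two consequences. Applying it to $h+\lambda$ with $\operatorname{Re}\lambda\ge0$ shows that $\operatorname{Re}(G_U/F_U)>0$. For any bounded holomorphic $h$, applying it to $1-h/\lambda$ with $|\lambda|>\sup|h|$ shows that
$$|(hF)_U/F_U|\le\sup_{\mathcal B}|h|. \tag{7.4}$$

We prove (7.3) by induction on $|U|$. The case $U=\emptyset$ is clear. Let $\tau\in\mathcal B_U$, let $t\in S\subset U$, and let $\upsilon$ be in the support of $\Lambda_S$. On $\mathcal B$, the derivative of $\log F$ in direction $\upsilon$ has modulus at most $\|A\|\|\upsilon\|_1\le\delta|S|$. Differentiation commutes with integration against $\Lambda^{U\setminus S}$, so (7.4) gives
$$|F_{U\setminus S}(\tau+\upsilon)|\le e^{\delta|S|}|F_{U\setminus S}(\tau)|\le(1-\delta)^{-|S|}|F_{U\setminus S}(\tau)|. \tag{7.5}$$

The matrices $\tau$ and $\upsilon$ occupy disjoint diagonal blocks. Therefore $\zeta\mapsto(G_{U\setminus S}/F_{U\setminus S})(\tau+\zeta\upsilon)$ is holomorphic with positive real part on $|\zeta|<2$. By Schwarz's lemma, its modulus at $1$ is at most three times its modulus at $0$. The induction hypothesis also gives $|G_{U\setminus S}(\tau)|\le(1-\delta)^{-|S|}|G_{U\setminus t}(\tau)|$. Together,
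$$|G_{U\setminus S}(\tau+\upsilon)|\le3(1-\delta)^{-2|S|}|G_{U\setminus t}(\tau)| .$$
Inserting this in (7.2) and using (7.1) proves (7.3). In particular, $Z(A)=F_V(0)\ne0$.

*Step 3: the estimates.* Apply (7.4) to $h(\tau)=\frac12\operatorname{tr}((I-\tau A)^{-1}\tau D)$. This gives $|d\Psi(A)[D]|\le4r\|D\|_1$, which proves (i) and $\|\Gamma(A)\|\le8r$.

For (ii), consider the linear map $\mathcal H:D\mapsto d\Gamma(A)[D]$ on symmetric matrices. Cauchy's inequality gives $\|\mathcal HD\|\le C\|D\|$. Since second derivatives are symmetric, the Hilbert–Schmidt adjoint of $\mathcal H$ is $\mathcal H^\dagger D=\overline{\mathcal H\overline D}$, which obeys the same bound. The spectral radius of $\mathcal H^\dagger\mathcal H$ is thus at most $C^2$. This means $\|\mathcal HD\|_2\le C\|D\|_2$, and (ii) follows.

Next, $\partial Z/\partial u_S=\int F_{V\setminus S}\,d\Lambda_S$. By (7.3) and (7.5),
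$$|\partial\log Z/\partial u_S|\le\|\Lambda_S\|(1-\delta)^{-2|S|}.$$
Decrease $u_S$ from one to zero for the intervals crossing a cut. Then (7.1) gives (iii).

Finally, let $A_0=\sum_iA^{(i)}$. By independence, $\Psi^*(A_0)=\sum_i\Psi(A^{(i)})$. Changing the sign of one piece of $\xi^*$ shows that $\Gamma^*(A_0)$ is block diagonal, so $d\Psi^*(A_0)[A-A_0]=0$. Since $\|A_0\|\le\|A\|$, Taylor's formula, (ii) and (iii) give (iv). □

### Proof of Proposition 3.2

Take $c_1=\min\{c_0/4,1/(128r)\}$. On $\|A\|\le2c_1$ the map $\Phi$ is holomorphic and bounded by $16r$. For $\|A\|\le c_1$, its homogeneous terms $\Phi_n(A)$ and their derivatives therefore decay geometrically in $n$, uniformly in $A$. The same is true of $\Phi^*$ and, when $M=2$, of $\Psi-\Psi^*$. So continuity statements may be proved separately for each $n$.

*Step 1: sums over graphs.* Consider a finite connected multigraph without bridges, with a root vertex. Attach a matrix $A_e$ to each edge and a function $w_v:\mathbb Z\to\mathbb C$, $|w_v|\le1$, to each vertex. The *pinned sum* at $x$ is
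$$\sum\prod_vw_v(x_v)\prod_{e=(v,v')}(A_e)_{x_vx_{v'}},$$
taken over all $(x_v)$ with the root index equal to $x$. We need two facts.

(a) Its modulus is at most $\prod_e\|A_e\|$.

(b) It extends to bounded operators. The extension converges to its value at the limit whenever the $w_v$ converge pointwise, one $A_e$ converges weakly, and all other $A_e$ converge strongly together with their adjoints.

The argument follows Mingo and Speicher (2012). By Robbins (1939), the graph can be built from its root by successively attaching paths, possibly closed, that meet the existing graph only at their endpoints. Give the root one incoming and one outgoing free leg. We maintain an acyclic orientation in which every vertex has an input and an output.

A path with distinct endpoints is oriented from the earlier to the later endpoint, in a linear order compatible with the orientation. For a closed path at $v$, first split $v$ into two vertices joined by an edge carrying the identity matrix. The first keeps the inputs and the weight, and the second keeps the outputs. Then orient the path from the first to the second. The sum is unchanged.

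Let $e_y$ denote the unit vectors. A vertex with $i$ inputs and $j$ outputs acts as the contraction that sends $e_y^{\otimes i}$ to $w_v(y)e_y^{\otimes j}$ and all other basis vectors to zero. The pinned sum is thus $\langle e_x,U_k\cdots U_1e_x\rangle$. Each $U_l$ is a vertex operator, an $A_e$ or an $A_e'$, tensored with an identity, and each edge occurs once. Both facts follow.

*Step 2: the cumulant expansion.* Let $t_1\le\dots\le t_k$ have largest gap $d\ge1$, and cut the sequence in that gap. By (2.1) and (A2), the joint moments of order at most $k$ at these times change by $O(\rho^d)$. The joint cumulant of the cut sequence vanishes. Hence
$$|\mathrm{cum}(\xi_{t_1},\dots,\xi_{t_k})|\le C_k\rho^{(t_k-t_1)/k}. \tag{7.6}$$

By the formula of Leonov and Shiryaev (1959), a joint cumulant of quadratic forms is a sum over indecomposable partitions of their indices. Regard each block as a vertex, carrying the cumulant of its indices, and each matrix as an edge. The resulting multigraph is connected. By (A3) only graphs with even degrees contribute, and these have no bridges.

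At each vertex, write the indices as one base index plus offsets. For fixed offsets, absorb them by multiplying the edge matrices by shifts. The vertex then carries a constant which, by (7.6), decays exponentially in the offsets. For $\xi^*$ it also carries the indicator $w_v$ that all its indices lie in one piece.

Apply this to
$$\Gamma_n(A)_{st}=\frac1{2^nn!}\mathrm{cum}(\xi_s\xi_t,\xi'A\xi,\dots,\xi'A\xi).$$
Opening the edge belonging to $\xi_s\xi_t$ leaves a connected graph with two legs, in which every bridge separates the legs. Let $\widetilde\Phi_n(A)_{st}$ be the contribution of those graphs that have no bridge. Cutting every other graph at the bridge nearest to $s$ gives
$$\Gamma_n=\widetilde\Phi_n+\sum_{i+j=n-1}\widetilde\Phi_iA\Gamma_j .$$
Indeed, the bridge, its orientation and the labels on its two sides can be chosen in $2\,n!/(i!\,j!)$ ways. Comparison with (3.1) yields $\widetilde\Phi_n=\Phi_n$.

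Consequently, for $|w|\le1$, the quantity $\sum_tw(t)\Phi_n(A)_{st}$ is a combination of pinned sums at $s$ with absolutely summable coefficients. By (a), $\Phi_n(A)$ has uniformly summable rows. By (b), and compactness of the set of weights $w$ under pointwise convergence, each row converges in $\ell^1$ when $A$ converges strongly. Here we use that, for symmetric operators, strong convergence implies strong convergence of the adjoints. The same argument applies to $\Phi^*$. With (3.1), this proves the assertions on $\Phi$, $\Gamma$ and $\Gamma^*$ in (i).

For $\Psi-\Psi^*$, expand
$$1-\prod_vw_v=\sum_v(1-w_v)\prod_{v'<v}w_{v'} .$$
When $M=2$, the number of points in the support of $1-w_v$ is at most the range of the offsets at $v$. By (7.6), each homogeneous term of $\Psi-\Psi^*$ is again an absolutely summable combination of pinned sums. This completes (i).

By stationarity, $\Phi_n(W(a))$ commutes with shifts. Its rows are summable, so its symbol is continuous. The series over $n$ converges in operator norm, which proves (ii).

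*Step 3: perturbations far from the diagonal.* Let $\mathcal M_m$ multiply the $(s,t)$ entry of a matrix by $\min(1,|s-t|/m)$. By Fejér's formula, $I-\mathcal M_m$ is an average of conjugations by diagonal unitaries. Thus $\|\mathcal M_mD\|\le2\|D\|$. We first show that
$$\varepsilon_m':=\sup\|d\Phi(A)[\mathcal M_mD]\|\to0, \tag{7.7}$$
where the supremum is over $V$ and $A$ as in (iii) and over $\|D\|\le1$.

It suffices to treat the absolute row sums of $d\Phi_n$ for fixed $n$. Take any sequence of choices of $A$, $D$, row index and weight $w$, with $m\to\infty$. By stationarity, shift the row index to zero. The columns of $A$ are dominated by translates of the square summable sequence $|\hat a|$. So, along a subsequence, $A$ converges strongly and $w$ converges pointwise. Meanwhile $\mathcal M_mD\to0$ weakly. Each pinned sum contains $\mathcal M_mD$ on exactly one edge, and hence tends to zero by (b). Dominated convergence over the offsets proves (7.7).

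Now restrict all matrices to $V$, which preserves (3.1). Differentiating (3.1) gives
$$\mathcal KD:=d\Gamma(A)[D]-\Gamma D\Gamma=(I+\Gamma A)\,d\Phi(A)[D]\,(I+A\Gamma).$$
The form $\operatorname{tr}(D_1\mathcal KD_2)$ is symmetric. As in the proof of Proposition 3.1(ii), $\mathcal K$ and $\mathcal K^\dagger$ are bounded both for the operator norm and for the Hilbert–Schmidt norm. By (7.7), the spectral radius of $\mathcal M_m\mathcal K^\dagger\mathcal K\mathcal M_m$ is at most $C\varepsilon_m'$. Therefore
$$\|\mathcal KD\|_2\le C\sqrt{\varepsilon_m'}\,\|D\|_2+C\|D-\mathcal M_mD\|_2 .$$
The factors $I+\Gamma A$ and $I+A\Gamma$ have bounded inverses, so (iii) follows. □

### Proof of Theorem 4.1

Put $a=2g|b|^2$ and $\Psi_T=\Psi(W_T(a))$. Divide $\{1,\dots,MT\}$ into $M$ blocks of length $T$. The off-diagonal blocks of $W_{MT}(a)$ have total squared Hilbert–Schmidt norm at most $MN_T(a)^2$. Proposition 3.1(iv) gives
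$$|\Psi_{MT}-M\Psi_T|\le CM(1+N_T(a)^2).$$
Comparing both $\Psi_T/T$ and $\Psi_M/M$ with $\Psi_{MT}/(MT)$ shows that $\Psi_T/T$ is a Cauchy sequence. Call its limit $p(g)$. Letting $M\to\infty$ yields
$$|\Psi_T-Tp(g)|\le C(1+N_T(a)^2). \tag{7.8}$$
Since $|\Psi_T|\le CT$, the limit is holomorphic and directional derivatives converge.

Let $B=W(b)$ and $A=2B'W_T(g)B$. This operator has finite rank and norm at most $c_1/2$. Its finite sections $A_{[n]}$ converge to it in trace norm, and $\xi'A_{[n]}\xi/2\to T\int gI_T$ in probability. The exponentials are bounded in $L^2$, by Proposition 3.1(i) applied to $2\operatorname{Re}A_{[n]}$. Thus (1.1) is well defined and $L_T(g)=\Psi(A)$, where $\Psi$ is extended by continuity in trace norm.

By (2.2) and (2.3),
$$\|P_TAP_T-W_T(a)\|_1\le CN_T(b)\big(N_T(b)+N_T(g)\big),$$
$$\|(I-P_T)A\|_2^2+\|(I-P_T)A(I-P_T)\|_1\le CN_T(b)^2 .$$
Cutting at both ends of $\{1,\dots,T\}$ and using Proposition 3.1(i) and (iv), we obtain
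$$|L_T(g)-\Psi_T|\le C\big(1+N_T(b)^2+N_T(b)N_T(g)\big). \tag{7.9}$$
Together with (7.8), this proves (4.1).

Let $\sigma_g$ be the function $\sigma$ of Proposition 3.2(ii). Then $4\pi\varphi_gg=a\sigma$. The two bounds on $\varphi_g$ follow from the bound on $\Phi$, Cauchy's inequality, and the fact that $\Phi(0)$ is the covariance of $\xi$.

Finally, $dp(g)[h]$ is the limit of $T^{-1}\operatorname{tr}(\Gamma(W_T(a))W_T(h|b|^2))$. The diagonal entries of this product are bounded. By stationarity and strong continuity, they tend to the diagonal entry of $\Gamma(W(a))W(h|b|^2)$ as their distance from both ends of the interval grows. By (3.1), $\Gamma(W(a))$ has symbol $\sigma/(1-a\sigma)$. This proves (4.2). □

### Proof of Theorem 4.2

By (4.1), $e_T=L_T(g)-Tp(g)$ is bounded. Hence
$$e_T=-\sum_{l\ge0}2^{-l-1}\big(e_{2^{l+1}T}-2e_{2^lT}\big),$$
and it suffices to show that $L_{2T}(g)-2L_T(g)$ converges.

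Let $Q_+$ be the projection onto $t\ge1$, let $Q_-=I-Q_+$, and cut $\xi$ accordingly. Let $G_T$ be the section of $2W(g)$ on $(-T,T]$. Put
$$A_T=B'G_TB,\qquad A_T^\pm=B'Q_\pm G_TQ_\pm B,$$
$$\mathcal J(A)=\Psi(A)-\Psi(Q_+AQ_+)-\Psi(Q_-AQ_-).$$
By stationarity, $L_{2T}(g)-2L_T(g)$ equals
$$\begin{aligned}&\mathcal J(A_T)-\mathcal J(A_T^+)-\mathcal J(A_T^-)\\&\quad+\sum_\pm\Big[\Psi(Q_\pm A_TQ_\pm)-\Psi(Q_\pm A_T^\pm Q_\pm)-\Psi(Q_\mp A_T^\pm Q_\mp)\Big].\end{aligned} \tag{7.10}$$

All operators here converge strongly. Since $b,g\in H^{1/2}$, the operators $Q_\pm BQ_\mp$ are Hilbert–Schmidt, and $Q_\pm G_TQ_\mp$ converges in Hilbert–Schmidt norm. It follows that the off-diagonal blocks of $A_T$ and $A_T^\pm$ converge in Hilbert–Schmidt norm. Moreover, $Q_\pm(A_T-A_T^\pm)Q_\pm$ and $Q_\mp A_T^\pm Q_\mp$ converge in trace norm, since each is a sum of products containing two such Hilbert–Schmidt factors. We may pass to finite sections that change these operators by $o(1)$ in trace norm.

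The sum in (7.10) converges, by Proposition 3.2(i) and the identity
$$\Psi(A+D)-\Psi(A)=\tfrac12\int_0^1\operatorname{tr}(\Gamma(A+sD)D)\,ds. \tag{7.11}$$

Now let $A$ run through one of the sequences $A_T$, $A_T^\pm$. Write $A=A_0+H$, with $A_0$ its block diagonal part. As in the proof of Proposition 3.1(iv),
$$\mathcal J(A)=(\Psi-\Psi^*)(A)+\int_0^1(1-s)\,d^2\Psi^*(A_0+sH)[H,H]\,ds .$$
The first term converges by Proposition 3.2(i). In the second, Proposition 3.1(ii) allows us to replace the two directions $H$ by one fixed finitely supported matrix, with an error that is arbitrarily small for all large $T$. For a fixed direction the integrand converges boundedly, by Cauchy's formula and the strong continuity of $\Gamma^*$. Thus $\mathcal J(A)$ converges. □

### Proof of Theorem 4.3

Keep the notation $a$, $\sigma$, $\Psi_T$. Fix $T$ and work on $V=\{1,\dots,MT\}$, divided into $M$ blocks of length $T$. The symbol $o(\cdot)$ refers to $M\to\infty$.

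Let $A_1=W_{MT}(a)$, let $A_0$ be its block diagonal part, and put $H=A_1-A_0$ and $A_s=A_0+sH$. Similarly, let $S=W_{MT}(\sigma)$ have block diagonal part $S_0$. We have
$$\|H\|_2^2\le MN_T(a)^2,\qquad\sum_{|i-j|<m}|H_{ij}|^2\le CMm .$$
Proposition 3.2(iii) applies to $A_s$ for $0\le s\le1$ and gives
$$\|\Phi(A_s)-\Phi(A_1)\|_2\le\sqrt M\,\gamma_T,\qquad\gamma_T:=\inf_{m\ge1}\big(\varepsilon_mN_T(a)+C\sqrt m\big).$$
By stationarity and strong continuity, a column of $\Phi(A_1)-S$ tends to zero in norm as the distance of its index from both ends of $V$ grows. All columns are bounded. Thus $\|\Phi(A_1)-S\|_2^2=o(M)$, and
$$\sup_{0\le s\le1}\|\Phi(A_s)-S\|_2\le\sqrt M(\gamma_T+o(1)). \tag{7.12}$$

We next estimate $N_T(\sigma)$. Proposition 3.1(iii), Cauchy's inequality and trace duality give $\|\Gamma(A_0)-\Gamma^*(A_0)\|_1\le CM$. The operator norms are bounded, so by (3.1), $\|\Phi(A_0)-\Phi^*(A_0)\|_2^2\le CM$. The matrix $\Phi^*(A_0)$ is block diagonal. Hence (7.12) implies $\|S-S_0\|_2\le\sqrt M(\gamma_T+C+o(1))$. Since $\|S-S_0\|_2^2/M\to N_T(\sigma)^2$, we get
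$$N_T(\sigma)\le\gamma_T+C. \tag{7.13}$$

Now compute $\Psi(A_1)-\Psi(A_0)$ from (7.11) and (3.1), and replace $\Phi(A_s)$ by $S$. By (7.12), the error is at most $CMN_T(a)(\gamma_T+o(1))$. The remaining integral is
$$\tfrac12\int_0^1\operatorname{tr}\big((I-SA_s)^{-1}SH\big)\,ds=\tfrac12\log\det(I-SA_0)-\tfrac12\log\det(I-SA_1).$$
By (2.3) and (2.4),
$$\log\det(I-SA_1)=\frac{MT}{2\pi}\int_\Pi\log(1-a\sigma)+o(M).$$
Expand the other determinant about $S_0$. The linear term vanishes, because $S-S_0$ has zero diagonal blocks. Using (2.3) once more,
$$\begin{aligned}\log\det(I-SA_0)&=M\log\det\big(I-W_T(\sigma)W_T(a)\big)+O\big(MN_T(\sigma)^2\big)\\&=M\log\det W_T(1-a\sigma)+O\big(MN_T(\sigma)(N_T(\sigma)+N_T(a))\big).\end{aligned}$$

On the other hand, $\Psi(A_1)/M\to Tp(g)$, and $|\Psi(A_0)-M\Psi_T|\le M$ by Proposition 3.1(iv). Divide by $M$, let $M\to\infty$ and use (7.13). This gives
$$\Big|\Psi_T-Tp(g)+\tfrac12\Delta_T(1-a\sigma)\Big|\le C(1+\gamma_T)(1+\gamma_T+N_T(a)).$$
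By (A4) and (2.3), $N_T(a)\le C(1+N_T(g))$ and $N_T(\varphi_g)\le C(1+N_T(\sigma))$. Since $\varepsilon_m\to0$, for every $\varepsilon>0$ we have $\gamma_T\le\varepsilon N_T(g)+C_\varepsilon$. The theorem follows from these bounds, (7.9) and (7.13). □

### Proof of Corollary 4.1

Let $\varsigma$ be the periodic function equal to $(\pi-\omega)/(2\pi)$ on $(0,2\pi)$. We use the Fisher–Hartwig theorem for pure jumps (Basor, 1978; Böttcher, 1982; see Deift, Its and Krasovsky, 2013) in the following form. Suppose that $v$ is a trigonometric polynomial plus a finite sum $\sum_jd_j\varsigma(\cdot-\omega_j)$, with distinct $\omega_j$ and $|d_j|<\pi$. Then
$$\det W_T(e^v)\,e^{-T\hat v(0)}\,T^{-\sum_jd_j^2/(4\pi^2)}$$
has a finite nonzero limit.

For such $v$ with $\|v\|_\infty<1/2$ it follows that
$$\frac{\Delta_T(e^v)}{\log T}\to\frac1{4\pi^2}\sum_jd_j^2. \tag{7.14}$$
Indeed, replace $v$ by $\zeta v$. By (2.4), the difference of the two sides is a uniformly bounded holomorphic function of $\zeta$ on a disc of radius greater than one. It vanishes at zero, and its real part tends to zero pointwise. Montel's theorem gives (7.14).

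Now let $v=\log(1-4\pi\varphi_gg)$, so $\|v\|_\infty\le1/4$. As $\varphi_g$ is continuous, $v$ has summable jumps $d_j$ and agrees almost everywhere with a continuous function plus $\sum_jd_j\varsigma(\cdot-\omega_j)$. Truncate this series and approximate the continuous part by a trigonometric polynomial. We obtain $v_\varepsilon$ of the preceding form such that $w=v-v_\varepsilon$ has $\|w\|_\infty\le\varepsilon$.

For a function $u$ of bounded variation, $\int|u(\omega+h)-u(\omega)|\,d\omega\le|h|\,TV(u)$. So the integral in (2.2), with the first power of the increment in place of its square, is $O(TV(u)\log T)$. In particular $N_T(g)^2=O(\log T)$. Theorem 4.3 then gives $N_T(\varphi_g)^2=o(\log T)$, and hence $N_T(v)^2=O(\log T)$.

The squared increment of $w$ is at most $C\varepsilon$ times the absolute increments of $g$ and of the truncated series, plus $C$ times the squared increments of $\varphi_g$ and of the polynomial. Therefore
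$$N_T(w)^2\le C\varepsilon\log T+o(\log T).$$
For small $\varepsilon$ and large $T$, (2.4) bounds $\Delta_T(e^{v-\zeta w})$ by $C\log T$ on $|\zeta|\le\varepsilon^{-1/2}$. Schwarz's lemma yields
$$|\Delta_T(e^v)-\Delta_T(e^{v_\varepsilon})|\le C\sqrt\varepsilon\log T .$$
Thus (7.14) holds for $v$, and Theorem 4.3 completes the proof. □

### Proof of Theorem 4.4

The function $\theta\mapsto EX_1e^{\theta X_1^2}$ is analytic near zero. It is not identically zero, since otherwise all odd moments would vanish and the sub-Gaussian law would be symmetric. Fix $\theta\in(0,c)$ at which it is nonzero and for which $Ee^{2\theta X_1^2}<\infty$. Put
$$\psi(h)=\log Ee^{\theta X_1^2+hX_1},\qquad\mu=\psi'(0)\ne0,\qquad s^2=\psi''(0).$$
Choose $\lambda\in\mathbb R$ and $\delta>0$ with $\psi(-2\theta\lambda)+\theta\lambda^2=\psi(0)-2\delta$.

Take radii $r_j\downarrow0$ with $r_{j+1}/r_j\to0$, and let
$$\Omega=\bigcup_{j\ge0}\{r_{2j+1}<|\omega|\le r_{2j}\}.$$
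Choose $r_0$ so small that $\theta s^2|\Omega|/(2\pi)\le\delta$. Let $J=\Pi\setminus\Omega$ and $D=W_T(1_\Omega)$, so $0\le D\le I$. Then
$$L_T:=L_T(\theta1_J)=\log E\exp(\theta X'X-\theta X'DX)\in[0,T\psi(0)].$$
With $\mathbf 1$ the vector of ones, $k_T=\mathbf 1'D\mathbf 1/T$ is the Fejér mean of $1_\Omega$ at zero. For $T\sim(r_jr_{j+1})^{-1/2}$, the Fejér kernel concentrates on $r_{j+1}<|\omega|\le r_j$. Hence $\liminf k_T=0$ and $\limsup k_T=1$.

Jensen's inequality under the product law tilted by $e^{\theta X'X}$ gives
$$L_T/T\ge\psi(0)-\theta s^2|\Omega|/(2\pi)-\theta\mu^2k_T .$$
So $\limsup L_T/T\ge\psi(0)-\delta$.

On the other hand, $X'DX\ge2\lambda X'D\mathbf 1-\lambda^2T$, which implies
$$L_T\le\sum_{t=1}^T\psi\big(-2\theta\lambda(D\mathbf 1)_t\big)+\theta\lambda^2T .$$
Along a subsequence with $k_T\to1$ we have $|D\mathbf 1-\mathbf 1|^2\le T(1-k_T)=o(T)$. The convex function $\psi$ grows at most quadratically, so $|\psi'(h)|\le C(1+|h|)$. By the Cauchy–Schwarz inequality, the sum is $T\psi(-2\theta\lambda)+o(T)$. Hence $\liminf L_T/T\le\psi(0)-2\delta$. □

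### Proof of Theorem 5.1

Put $\ell_T(\zeta)=L_T(\zeta g)$ and $Y=T\int gI_T$. On a fixed disc about zero, $\ell_T/T$ is bounded and converges to $q$ together with its derivatives. Choose $\theta_0$ so that $[0,2\theta_0]$ lies inside this disc and $q''>0$ there. For large $T$ there is $\theta_T\to\theta$ with $\ell_T'(\theta_T)=Tx$.

Under the law tilted by $e^{\theta_TY}$, the variable $Y$ has mean $Tx$ and variance of order $T$. By Cauchy's inequality, its $n$-th cumulant is at most $C^nn!\,T$ in modulus. We use the following result (Döring, Jansen and Schubert, 2022, Theorem 2.4): if a standardized variable satisfies $|\mathrm{cum}_n|\le n!/\Delta^{n-2}$ for all $n\ge3$, then its Kolmogorov distance from $N(0,1)$ is at most $C/\Delta$. Here $\Delta\asymp\sqrt T$.

Consequently, every interval of unit length has tilted probability $O(T^{-1/2})$. For a sufficiently large fixed $l$, the interval $[Tx,Tx+l]$ has tilted probability at least a positive multiple of $T^{-1/2}$. Undoing the tilt gives
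$$\Pr(Y\ge Tx)\asymp T^{-1/2}\exp\{\ell_T(\theta_T)-\theta_TTx\},$$
which proves (i).

In cases (ii) and (iii), (4.1) gives $\ell_T-Tq=O(\log T)$ on the disc. Hence $\theta_T-\theta=O(T^{-1}\log T)$, and replacing $\theta_T$ by $\theta$ changes the exponent by $o(1)$. Theorem 4.2 now gives (ii), and Corollary 4.1 gives (iii). □
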